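# Efficient Inference for Successive Data Adaptive Target Parameters by Simulating Fresh Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose $n$ i.i.d. observations are analyzed in rounds. In each round an arbitrary, unknown algorithm uses the earlier estimates to choose a new target parameter, the mean of a bounded function, and a desired standard error. Wald intervals would be valid if every round had a fresh sample. We show that one sample can imitate all of these replications. We construct an estimator whose standardized errors are independent and standard normal, up to a total variation distance smaller than any fixed power of $n$. It needs two conditions: the replications must together ask for less Fisher information than the sample holds, in every direction, and no observation may have too much leverage. We prove that the first condition is sharp, including its constant, and that the second is sharp up to logarithms. No Donsker, stability or convergence condition is placed on the algorithm. In particular, $k=o(n/\log^4 n)$ successive targets with uncorrelated influence curves can each be estimated with the variance of the full-sample oracle estimator. In general the variance is inflated by the largest eigenvalue of the correlation matrix of the influence curves, whereas sample splitting inflates it by $k$.

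**Keywords:** adaptive data analysis, data fission, efficiency bound, influence curve, multiplier bootstrap, sample splitting, selective inference

## 1 Introduction

Few analyses stop at one question. An estimate suggests a subgroup, the subgroup suggests an interaction, and each new parameter is estimated from the data that suggested it. Hubbard, Kherad-Pajouh and van der Laan [1] called such parameters *data adaptive*. They sought a normal limit for their estimators, with the variance of an oracle that knows the parameter in advance and uses the entire sample. They obtained this for one round of adaptation, assuming that the influence curves stabilize. When the same observations both generate and estimate the parameter, they also need a Donsker condition.

The problem with which [1] opens is larger. With $k$ successive rounds, the standard remedy is a separate sample for each, which leaves $n/k$ observations per estimate. We determine how much of this loss is necessary if every round is to have a Wald interval based on a normal error, independent of what came before.

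The literature on adaptive data analysis allows many rounds and arbitrary algorithms. Up to logarithms, $\sqrt k/\alpha^2$ observations give accuracy $\alpha$ in all rounds [2, 3], and $\sqrt k/\alpha$ are necessary [4]. Recent work addresses this gap [5, 6] and gives bounds that depend on the targets chosen [7]. Such results bound the size of the errors, or give conservative p-values [8]. They do not give the distribution of the errors or the oracle variance. Central limit theorems under weak conditions are available for averages of data adaptive parameters over sample splits [9, 10], but these do not cover each member of an adaptive sequence.

The closest work is on randomization and data fission [11–13]. If a vector of estimates is exactly normal with known covariance, adding correlated noise divides it into independent pieces. Our information condition is the one this Gaussian calculation suggests. For nonparametric data, the justifications we know of apply a central limit theorem to a pre-specified list of statistics and plug in an estimated covariance. Arbitrary selection calls for approximation in total variation, and even for multinomial counts the classical bound needs dimension below $\sqrt n$ [14]. Sample amplification [15] asks the related question of when a sample can imitate a slightly larger one.

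Our approach attaches a random weight to each observation, chosen so that the error of the normal approximation and the error of the estimated covariance cancel to all orders. This extends the Gaussian calculation to an unknown distribution and to nearly $n$ functions invented during the analysis. We borrow several ideas. Moment-matching weights come from the wild bootstrap [16]. Lou, Bresler and Pananjady [17] transform one statistical model into another by truncating a nearly positive signed kernel. Our main proof combines Lindeberg's replacement method with the trace exponential of Ahlswede and Winter [18], and one lower bound adapts the tracing argument of [19].

### 1.1 Motivating example

Consider a factorial experiment with data $O=(W,A,Y)$. Here $W$ are baseline covariates, $A$ is uniform on $\{-1,1\}^d$ and independent of $W$, and $Y\in\{-1,1\}$ is the outcome. In round $t$ the investigator picks a nonempty set $J_t$ of factors, different from the earlier sets, and a subgroup contrast $h_t(W)\in[-1,1]$. The target is the mean of

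$$f_t(O)=Y\,h_t(W)\prod_{j\in J_t}A_j. \tag{1}$$

These functions are orthogonal, so one might hope to estimate each by its full-sample mean. This can fail completely. Let $W$ be uniform on a very large finite set, and let $Y$ be independent of $(W,A)$. For $t=1,2,3$, take $J_t=\{t\}$ and a function $h_t$ whose values are linearly independent over the rationals. If the $W_i$ are distinct, the three sample means reveal each $W_i$ together with $Y_iA_{i1}$, $Y_iA_{i2}$ and $Y_iA_{i3}$. Now take $J_4=\{1,2,3\}$ and set $h_4(W_i)$ equal to the product of these three signs. The sample mean of $f_4$ is 1, and its true mean is 0.

The estimator below gives every such target a valid Wald interval with standard error $(1+o(1))/\sqrt n$, for nearly $n$ rounds, whatever the investigator does.

## 2 Methodology

Let $O_1,\dots,O_n$ be i.i.d. with an arbitrary distribution $P_0$, and write $Pf=\int f\,dP$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\phi_S$ for the $N(0,S)$ density.

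In rounds $t=1,\dots,k$, a *parameter-generating algorithm* maps the earlier estimates $\psi_1,\dots,\psi_{t-1}$ and a random seed to a bounded function $f_t$ and a number $s_t>0$. The target is $P_0f_t$, its influence curve is $f_t-P_0f_t$, and $s_t$ is the requested standard error. The seed is independent of the observations, but may contain other data or knowledge of $P_0$. We assume only measurability.

Our benchmark is the *replication run*, in which the same algorithm receives

$$\psi_t^*=P_0f_t+s_tZ_t, \tag{2}$$

where $Z_1,\dots,Z_k$ are i.i.d. $N(0,1)$ and independent of the seed. This idealizes a new study in every round.

Put $g_t=f_t/(ns_t)$ and $g_{1:t}=(g_1,\dots,g_t)^\top$. Define the *load* and the *leverage*

$$\Lambda_t=n\,\|\mathrm{Cov}_{P_0}(g_{1:t})\|,\qquad \ell_t=\sup_{o,o'}|g_{1:t}(o)-g_{1:t}(o')|^2. \tag{3}$$

Both are nondecreasing in $t$. The load is the largest ratio, over one-dimensional submodels through $P_0$, of the Fisher information in replications of these $t$ targets to that in the sample. The leverage does not involve $P_0$, and any nondecreasing upper bound supplied by the algorithm may replace it throughout. For uniformly bounded $f_t$ and $s_t\asymp n^{-1/2}$, it is $O(t/n)$.

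To define the estimator, fix $0<\varepsilon\le1/20$ and $0<\delta<1$, and set

$$L=\log\frac{10(n+k)}{\delta},\quad \eta=\frac{\varepsilon}{50L},\quad K=\frac{4L}{\eta^2},\quad \ell_*=\frac{\varepsilon}{2LK}=\frac{\varepsilon^3}{20000L^4},\quad m=(1-2\varepsilon)n,$$

$$\rho(u)=(1+u/K)\,\phi_K(u)-e^{-2\eta^3}\phi_{K-1}(u-1).$$

On $[-\eta K,\eta K]$ the function $\rho$ is nonnegative and has integral at most $5\eta^3$ (Lemma 1 below). Let $\nu$ be the distribution of a *mark* $(U,C)$ that equals $(u,K)$ with density $\rho(u)$ on this interval, and equals $(1,1)$ with the remaining probability. The procedure is as follows.

1. Set aside $\lceil\varepsilon n\rceil$ observations as a pilot sample, with empirical distribution $\hat P$. Draw $N\sim\mathrm{Poisson}(m)$ and take $N$ of the other observations, relabeled $O_1,\dots,O_N$. Stop if there are too few. Give them independent marks $(U_i,C_i)\sim\nu$.

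2. In round $t$, let $\hat\Lambda_t$ be the load computed under $\hat P$. The round *passes the screen* if $\ell_t\le\ell_*$ and $\hat\Lambda_t\le1-9\varepsilon$. Stop if it does not.

3. Put $q_t=(f_t-\hat Pf_t)/(ms_t)$ and $S_t=I_t-\sum_{i\le N}C_i\,q_{1:t}(O_i)q_{1:t}(O_i)^\top$. Stop if $S_t$ is not positive definite. Otherwise draw $\zeta_t$ from the conditional distribution of the last coordinate of $N(0,S_t)$, given that the others equal $\zeta_1,\dots,\zeta_{t-1}$. Report

$$\psi_t=\hat Pf_t+\frac1m\sum_{i\le N}U_i\{f_t(O_i)-\hat Pf_t\}+s_t\zeta_t. \tag{4}$$

The observations, marks and noise are not shown to the algorithm.

**Theorem 1** *Let $n\ge2L/\varepsilon^2$. For every $P_0$ and every parameter-generating algorithm, the procedure can be coupled to a replication run with the same seed so that, with probability at least $1-\delta$:*

*(i) every reported estimate satisfies $\psi_t=\psi_t^*$;*

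*(ii) an estimate is reported in every round of the replication run for which $\Lambda_t\le1-10\varepsilon$ and $\ell_t\le\ell_*$.*

Validity therefore needs no assumption on the load. For any algorithm, the probability that the interval $\psi_t\pm z_{1-\alpha/2}s_t$ is reported and misses $P_0f_t$ is at most $\alpha+\delta$. If the two conditions in (ii) hold on every path, the whole analysis is within $\delta$ of the replication run in total variation. Coverage conditional on any event $E$ determined by the earlier rounds is then within $\delta/\Pr(E)$ of $1-\alpha$. All proofs are given in the Supplemental Material.

A formal calculation explains the marks. If all of them were $(1,1)$, then (4) would be essentially a sample mean plus noise that fills up its estimated covariance to $\mathrm{diag}(s_t^2)$. For that mark, $e^{Uz-Cz^2/2}=1+z-z^3/3+\cdots$. The rare marks remove the higher terms, because $\nu$ is extremely close to a signed measure under which $e^{Uz-Cz^2/2}$ integrates to exactly $1+z$. Use that measure, take fixed functions, and ignore stopping. Given the pilot sample, the vector with coordinates $a_t=(\psi_t-\hat Pf_t)/s_t$ then has

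$$Ee^{z^\top a}=e^{|z|^2/2}\,E\prod_{i\le N}\{1+z^\top q(O_i)\}=\exp\{|z|^2/2+m\,z^\top P_0q\},$$

which is (2). The proof must also show that $S_t$ stays positive definite when the functions depend on the data.

**The efficiency bound given the earlier rounds** Let $\sigma_t^2=\mathrm{Var}_{P_0}f_t$. Let $\Sigma$ be the covariance matrix of the earlier functions, $c$ their vector of covariances with $f_t$, and $D=\mathrm{diag}(s_1^2,\dots,s_{t-1}^2)$. If $\Lambda_{t-1}<1$, taking a Schur complement shows that $\Lambda_t<1$ exactly when

$$ns_t^2>\sigma_t^2+c^\top(nD-\Sigma)^{-1}c. \tag{5}$$

The first term is the usual nonparametric efficiency bound. The second is the cost of having seen the earlier estimates. It depends on the realized influence curves and standard errors, and not on the complexity of the algorithm that chose them.

### 2.1 Letting the procedure choose the standard errors: comparison with the oracle estimator and with sample splitting

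An investigator will rarely know $\sigma_t$. It can be learned through additional rounds of negligible load.

**Theorem 2** *Let $k=o(n/\log^4n)$ and fix $\sigma_0>0$. Suppose that, on every path, the algorithm generates functions with $|f_t|\le1$ and $\sigma_t\ge\sigma_0$ whose correlation matrix has largest eigenvalue at most a known $\kappa=\kappa_n\ge1$. Then there is a procedure reporting pairs $(\psi_t,s_t)$ with the following property. For large $n$, with probability at least $1-2n^{-10}$, it agrees with a replication run in all $k$ rounds, and*

$$\max_{t\le k}\left|\frac{ns_t^2}{\kappa\sigma_t^2}-1\right|=o(1).$$

When the influence curves are uncorrelated, $\kappa=1$, and every target has the oracle variance $\sigma_t^2/n$. The choice $\kappa=k$ is always allowed and gives the variance of sample splitting. Splitting thus loses a factor $k/\kappa$. A comparison in [1, Section 2.1] identifies the same two extremes for a single round under a Donsker condition: splitting loses nothing when the influence curves coincide, and loses the most when they are orthogonal.

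### 2.2 Neither condition can be removed, even for pre-specified targets

Say that a possibly randomized estimator *replicates at $P$* if, under sampling from $P$, the total variation distance between the law of $\{(\psi_t-Pf_t)/s_t\}_{t\le k}$ and $N(0,I_k)$ tends to zero. All objects may depend on $n$.

**Theorem 3** *(a) Let $f_t$ and $s_t$ be non-random, with $\ell_k\to0$ and $\Lambda_k\to\Lambda\in(1,\infty)$. There are distributions $P_1$ with $\sup|dP_1/dP_0-1|\to0$ such that no estimator replicates at both $P_0$ and $P_1$.*

*(b) Let $3/\sqrt n\le s\le1/40$ and $k=\lceil10^4(ns)^2\log n\rceil$. On $\{-1,1\}^k$ take $f_t(o)=o_t$ and $s_t=s$, so that $\ell_k=O(\log n)$. For every estimator there are distributions $P_0$ with $\Lambda_k\le1/4$ at which the total variation distance above tends to one.*

Since $\varepsilon$ may tend to zero in Theorem 1, part (a) shows that load 1 is the exact threshold. The factor $\kappa$ in Theorem 2 therefore cannot be reduced below the largest eigenvalue. Part (b) shows that, at standard errors of order $n^{-1/2}$, the range $k=o(n/\log^4n)$ cannot be extended to order $n\log n$.

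## 3 Examples

### 3.1 Inference for interactions in data adaptively determined subgroups

For the functions (1), $Y^2=1$ and the randomization give $P_0f_tf_u=0$ for $t\ne u$, and $P_0f_t^2\le1$. Take $s_t^2=1/\{(1-10\varepsilon)n\}$. Then $\Lambda_k\le1-10\varepsilon$ and $\ell_k\le4k/n$ on every path. Theorem 1 covers $k\le n\ell_*/4$ rounds, with no assumption on the outcome regression, the number of factors, or the choice of contrasts. For contrasts with values $\pm1$, the oracle variance is $\{1-(P_0f_t)^2\}/n$. The intervals therefore have asymptotically oracle length when the effects and $\varepsilon$ tend to zero.

### 3.2 Inference during repeated variable reduction

Consider a many-round version of the gene selection problem in [1, Section 4.3]. Let $A\sim\mathrm{Bernoulli}(1/2)$, let $Y\in[-1,1]^p$ be expression levels, and put $X=2(2A-1)Y$. The mean of $X$ is the vector of group differences. Suppose $\|\mathrm{Cov}(X)\|\le\gamma$.

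In round $t$ the investigator chooses a gene set $J_t$ and the function $f_t=|J_t|^{-1/2}\sum_{j\in J_t}X_j$. Suppose each gene enters at most $d$ sets, for instance once alone, once in a cluster and once in a pathway. With $s_t^2=d\gamma/\{(1-10\varepsilon)n\}$, the Cauchy–Schwarz inequality gives

$$\Lambda_k\le1-10\varepsilon,\qquad \ell_k\le\frac{16\sum_t|J_t|}{d\gamma n}.$$

As long as the last quantity is at most $\ell_*$, the variance is governed by how often a gene is reused. It does not grow with the number of rounds or with $p$.

### 3.3 Inference for smooth parameters and sequences of hypotheses

For a pathwise differentiable parameter $\Psi_t$, such as the impact of a treatment rule, let $\tilde P$ be a fit from a separate sample contained in the seed. Take $f_t=\Psi_t(\tilde P)+IC_t(\tilde P)$, where the influence curve $IC_t(\tilde P)$ is bounded. On the coupling event,

$$\psi_t-\Psi_t(P_0)=s_tZ_t+\{P_0f_t-\Psi_t(P_0)\}.$$

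The last term is the usual second-order remainder, which must still be $o_P(s_t)$. There is no empirical process term to control.

In the replication run, the p-value $1-\Phi(\psi_t^*/s_t)$ for the hypothesis $P_0f_t\le0$ is valid conditionally on all earlier rounds. This is the property required by sequential testing rules such as $\alpha$-investing [20]. Theorem 1 supplies it, up to $\delta$, from a single data set.

## 4 Conclusion

Sample splitting spends whole observations on each question. The results here show that it suffices to spend Fisher information in the direction of that question's influence curve, and that the information in other directions remains available. This holds for an unknown distribution, an arbitrary parameter-generating algorithm and nearly $n$ rounds, and no estimator with independent normal errors can spend less.

Some limitations remain. The functions must be bounded, and the algorithm may see the sample only through the reported estimates. The constant in $\ell_*$ is far too conservative for ordinary sample sizes, and we have not studied finite-sample performance numerically. Theorems 1 and 3 also leave a logarithmic gap in the permissible leverage.

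## Supplemental Material

### S.1 Three lemmas

Note that $e^L\ge20$ and $\eta\le1/1000$. For $y\in\mathbb R$ and $0\le v<1$, define

$$R(y,v)=\frac1{\sqrt{1-v}}\exp\left\{\frac{2y-y^2-v}{2(1-v)}\right\},\qquad w_1=e^{-2\eta^3}R,\qquad w_K=1+y-w_1.$$

Let $\nu^*$ be the signed measure with mass $e^{-2\eta^3}$ at $(1,1)$ and density $\rho(u)$ at $(u,K)$ for all real $u$. Its total mass is one.

**Lemma 1** *Let $0\le v\le\eta^2$. Then $0\le w_1\le2$ for all $y$, and $0\le w_K\le5\eta^3$ for $|y|\le\eta$. Moreover, $0\le\rho\le5\eta^3\phi_K$ on $[-\eta K,\eta K]$, and $\int d|\nu-\nu^*|\le4e^{-L}$.*

*Proof.* Since $2y-y^2\le1$, we have $R\le\{e/(1-v)\}^{1/2}\le2$. Next,

$$\log R-\log(1+y)=\Big\{y-\frac{y^2}2-\log(1+y)\Big\}+\frac{v}{1-v}\Big(y-\frac{y^2}2\Big)-\frac12\Big\{\log(1-v)+\frac v{1-v}\Big\}.$$

For $|y|\le\eta$, the three terms are at most $0.4\eta^3$, $1.1\eta^3$ and $\eta^4$ in absolute value. Their sum is at most $2\eta^3$, so $e^{-4\eta^3}(1+y)\le w_1\le1+y$. This gives the bounds on $w_K$.

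Direct substitution gives $\rho(u)=\phi_K(u)\,w_K(u/K,1/K)$, and hence the bounds on $\rho$. Finally, $\eta\sqrt K=2\sqrt L$ and $(\eta K-1)/\sqrt{K-1}\ge\sqrt{2L}$. For standard normal $Z$ it follows that

$$\int_{|u|>\eta K}|\rho|\le E\{(1+|Z|)1(|Z|>2\sqrt L)\}+\Pr(|Z|>\sqrt{2L})\le2e^{-2L}+e^{-L}\le2e^{-L}.$$

The masses of $\nu$ and $\nu^*$ at $(1,1)$ differ by at most the same amount. ∎

**Lemma 2** *Let $S\succ0$, let $q,r\in\mathbb R^k$, and put $y=q^\top S^{-1}r$ and $v=q^\top S^{-1}q$. If $v<1/K$, then for $c\in\{1,K\}$,*

$$\int_{\{C=c\}}\phi_{S-cqq^\top}(r-Uq)\,d\nu^*=\phi_S(r)\,w_c(y,v).$$

*Proof.* The matrices are positive definite because $cv<1$. The Sherman–Morrison formula and the identity $\det(S-qq^\top)=(1-v)\det S$ give $\phi_{S-qq^\top}(r-q)=\phi_S(r)R(y,v)$. This proves the case $c=1$.

For $c=K$, write $F(u)=\phi_{S-Kqq^\top}(r-uq)$. Adding independent normal vectors gives

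$$\int F(u)\phi_K(u-\lambda)\,du=\phi_S(r-\lambda q),\qquad \int F(u)\phi_{K-1}(u-1)\,du=\phi_{S-qq^\top}(r-q).$$

The value and the derivative of the first identity at $\lambda=0$ give $\int F(u)(1+u/K)\phi_K(u)\,du=(1+y)\phi_S(r)$. Subtract $e^{-2\eta^3}$ times the second identity. ∎

**Lemma 3** *Let a vector $b(a)$ and a symmetric matrix $S(a)$ be given for $a\in\mathbb R^k$. Suppose $b_t$ and the leading $t\times t$ block $S_t$ depend only on $a_1,\dots,a_{t-1}$. Draw each $a_t$ from the conditional distribution of the last coordinate of $N(b_{1:t},S_t)$ given the earlier ones, stopping if $S_t\not\succ0$. Then completed sequences have the sub-probability density $\phi_{S(a)}(a-b(a))\,1\{S(a)\succ0\}$.*

*Proof.* Fix $a$ with $S(a)\succ0$. Factor the density of the fixed distribution $N(b(a),S(a))$ into successive conditional densities, and evaluate at $a$. The factors are the transition densities of the sampling scheme. ∎

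### S.2 Replacing the true mean by marked observations

**Proposition** *Let $q=(q_1,\dots,q_k)^\top$, where $q_t(o)$ may depend on $a_1,\dots,a_{t-1}$. Suppose that, for every $a\in\mathbb R^k$,*

$$mP_0qq^\top\preceq(1-3\varepsilon)I,\qquad \sup_o|q(o)|^2\le\varepsilon/(LK). \tag{6}$$

*Take $N\sim\mathrm{Poisson}(m)$ independent triples $(O_i,U_i,C_i)\sim P_0\times\nu$. Generate $a$ as in Lemma 3, with $b=\sum_iU_iq(O_i)$ and $S=I-\sum_iC_iq(O_i)q(O_i)^\top$. Let $Q$ be the sub-probability law of completed sequences, and let $Q^*$ be the law of the recursion $a_t=mP_0q_t+Z_t$. Then, for every Borel set $B$,*

$$Q(B)\ge Q^*(B)-(k+5m)e^{-L}.$$

*Proof.*

*Step 1: interpolation.* Put $\beta=L/\varepsilon$. For $\theta\in[0,1]$, a finite collection $\omega$ of triples, and $a\in\mathbb R^k$, define

$$G=\sum_\omega C_iq(O_i)q(O_i)^\top,\qquad S=I-G,\qquad r=a-\sum_\omega U_iq(O_i)-(1-\theta)mP_0q,$$

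$$H=\beta\big[G-\{(1-2\varepsilon)\theta+\varepsilon\}I\big],\qquad T=\mathrm{tr}\,e^H,\qquad \chi=(1-T)_+.$$

If $T<1$, then $H\prec0$, and so $S\succeq\varepsilon I$. Write $\phi=\phi_S(r)$ and

$$F(\theta,\omega)=\int_B\phi\chi\,da,$$

where the integrand is zero if $\chi=0$. By Lemma 3, $0\le F\le1$.

Let $M(\theta)$ be the expectation of $F(\theta,\omega)$ when $\omega$ consists of a $\mathrm{Poisson}(\theta m)$ number of independent triples. Then $M(0)=(1-ke^{-L})Q^*(B)$ and $M(1)\le Q(B)$. It suffices to show that $M$ is absolutely continuous and $M'\ge-5me^{-L}$ almost everywhere.

*Step 2: a tail bound.* On $\{T<1\}$, put $y(o)=q(o)^\top S^{-1}r$ and $v(o)=q(o)^\top S^{-1}q(o)$. By (6), $v\le1/(LK)$, so Lemmas 1 and 2 apply. For fixed $\theta$, $\omega$, $o$ and $\lambda$,

$$\phi\,e^{\lambda y-\lambda^2v/2}=\phi_S(r-\lambda q(o)).$$

By Lemma 3, the right side integrates to at most one over $\{a:T<1\}$. Taking $\lambda=\pm2L/\eta$, for which $\lambda^2v\le1$, gives

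$$\int_{T<1}\phi\,e^{2L|y|/\eta}\,da\le2e^{1/2}. \tag{7}$$

For $|y|>\eta$ we have $5+|y|\le6e^{2L(|y|-\eta)/\eta}$. Hence

$$\int_{T<1}\phi\,(5+|y|)\,1(|y|>\eta)\,da\le20e^{-2L}\le e^{-L}. \tag{8}$$

*Step 3: the cancellation.* For fixed $a$ and $\omega$, the function $\phi\chi$ is absolutely continuous in $\theta$, with derivative

$$1(T<1)\,\phi\,\{\beta(1-2\varepsilon)T-\chi\,mP_0y\}.$$

By (7), the integral over $a$ of its absolute value is bounded uniformly in $\theta$ and $\omega$. Thus $F$ is uniformly Lipschitz in $\theta$, and $M$ is absolutely continuous. Differentiating the Poisson series term by term gives, almost everywhere,

$$M'(\theta)=E\,\partial_\theta F+m\,E\iint\{F(\theta,\omega\cup\{(o,u,c)\})-F(\theta,\omega)\}\,d\nu(u,c)\,dP_0(o).$$

By Lemma 1, replacing $\nu$ with $\nu^*$ changes this by at most $4me^{-L}$.

Let $T_c(o)$ and $\chi_c(o)$ be the values of $T$ and $\chi$ after adding $(o,u,c)$. They do not depend on $u$. The trace exponential is monotone, so $T_c\ge T$, and the set $\{T\ge1\}$ contributes nothing. On $\{T<1\}$, Lemma 2 shows that the new value of $\phi\chi$ has $\nu^*$-integral $\phi(w_1\chi_1+w_K\chi_K)$. Since $w_1+w_K=1+y$, the terms $\chi\,mP_0y$ cancel, and we obtain

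$$M'(\theta)\ge-4me^{-L}+E\int_{B\cap\{T<1\}}\phi\,\{\beta(1-2\varepsilon)T-mP_0\Delta\}\,da, \tag{9}$$

where $\Delta=w_1(\chi-\chi_1)+w_K(\chi-\chi_K)$.

*Step 4: bounding $\Delta$.* If $|y|>\eta$, then $\Delta\le|w_1|+|w_K|\le5+|y|$. By (8), these values of $o$ contribute at least $-me^{-L}$ to (9).

Now let $|y|\le\eta$. By (6), $\beta K|q|^2\le1$. Use the Golden–Thompson inequality $\mathrm{tr}\,e^{H+H'}\le\mathrm{tr}(e^He^{H'})$, together with $e^x-1\le x(1+x)$ on $[0,1]$. This gives

$$0\le\chi-\chi_c\le T_c-T\le\beta c\,(1+c/K)\,q^\top e^Hq.$$

By Lemma 1, $0\le w_1\le1+\eta$ and $0\le w_K\le5\eta^3$. Therefore

$$\Delta\le\{(1+\eta)^2+10\eta^3K\}\,\beta\,q^\top e^Hq\le(1+\varepsilon)\,\beta\,q^\top e^Hq,$$

because $10\eta^3K=40\eta L=0.8\varepsilon$. By (6),

$$mP_0\{\Delta\,1(|y|\le\eta)\}\le(1+\varepsilon)\beta\,\mathrm{tr}(e^H\,mP_0qq^\top)\le(1+\varepsilon)(1-3\varepsilon)\beta T\le(1-2\varepsilon)\beta T.$$

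Substituting in (9) gives $M'\ge-5me^{-L}$. ∎

### S.3 Proof of Theorem 1

*The coupling.* Condition on the seed and the pilot sample, and put $a_t=(\psi_t-\hat Pf_t)/s_t$. Then $f_t$, $s_t$ and $q_t$ are functions of $a_1,\dots,a_{t-1}$. Call round $t$ *regular* if

$$\ell_t\le\ell_*\quad\text{and}\quad\|mP_0q_{1:t}q_{1:t}^\top\|\le1-3\varepsilon.$$

The regular rounds form an initial segment. Let $\tilde q_t=q_t$ in regular rounds and $\tilde q_t=0$ afterwards. Since $|q_{1:t}(o)|^2\le(n/m)^2\ell_t\le2\ell_t$, the functions $\tilde q_t$ satisfy (6).

Generate a sequence $\tilde a$ from $\tilde q$ as in the Proposition. Use the procedure's own observations, marks and normal draws, with extra independent observations if $N$ is too large. By the Proposition, a maximal coupling yields $a^*\sim Q^*$ such that $\tilde a$ is completed and equals $a^*$, except with probability $(k+5m)e^{-L}$.

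Define $Z_t=a_t^*-mP_0\tilde q_t$, with $\tilde q_t$ evaluated along $a^*$. Given the seed and the pilot sample, these variables are i.i.d. $N(0,1)$. Use them to drive the replication run (2). That run is a function of the seed and the $Z_t$ alone, so it is *independent of the pilot sample*.

*The screen.* Now condition on the replication run. Its functions are then fixed, and the pilot sample is still i.i.d. Put $X_t=\sqrt n\,(g_{1:t}-P_0g_{1:t})$, so that $\|P_0X_tX_t^\top\|=\Lambda_t$ and $|X_t|^2\le n\ell_t$. Let $t_0$ be the last round with $\ell_t\le\ell_*$. Among rounds $t\le t_0$, let $t_1$ be the last with $\Lambda_t\le1-10\varepsilon$, and let $t_2$ be the first with $\Lambda_t>1-7\varepsilon$. Statements about a round that does not exist are omitted.

We use the following Chernoff bounds [21]. Let $Y_i$ be independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le b$ and $\|\sum EY_i\|\le\mu$. For $0\le x\le1$,

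$$\Pr\Big\{\Big\|\sum Y_i\Big\|\ge(1+x)\mu\Big\}\le d\,e^{-x^2\mu/(3b)}.$$

If $d=1$ and $\mu=\sum EY_i$, then also $\Pr\{\sum Y_i\le(1-x)\mu\}\le e^{-x^2\mu/(2b)}$. For $t\le t_0$, the summands of $\hat PX_tX_t^\top$ have norm at most $b=\ell_*/\varepsilon$. We obtain three statements.

1. Except with probability $e^{-L}$, $|\hat PX_{t_0}|^2\le\varepsilon$. Indeed $E|\hat PX_{t_0}|\le\sqrt b$, and the bounded differences inequality gives $|\hat PX_{t_0}|\le\sqrt b\,(1+\sqrt{L/2})\le\sqrt\varepsilon$ with the stated probability.

2. Except with probability $ke^{-\varepsilon^2/(3b)}\le ke^{-L}$, we have $\|\hat PX_{t_1}X_{t_1}^\top\|\le1-9\varepsilon$.

3. Let $u$ be a leading unit eigenvector of $P_0X_{t_2}X_{t_2}^\top$. Except with probability $e^{-\varepsilon^2/(4b)}\le e^{-L}$, we have $\hat P(u^\top X_{t_2})^2\ge(1-\varepsilon)\Lambda_{t_2}>1-8\varepsilon$.

Suppose all three hold. By statement 2, every round $t\le t_1$ passes the screen. By statements 1 and 3, $\hat\Lambda_{t_2}>1-9\varepsilon$. Since $\hat\Lambda_t$ is nondecreasing, every round that passes the screen has $\Lambda_t\le1-7\varepsilon$. Such a round is regular, because

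$$\|mP_0q_{1:t}q_{1:t}^\top\|\le\frac nm\big(\Lambda_t+|\hat PX_t|^2\big)\le\frac{1-6\varepsilon}{1-2\varepsilon}\le1-3\varepsilon.$$

*Completion.* There are too few observations only if $N\ge m+\varepsilon n$. By the Poisson tail bound, this has probability at most $e^{-\varepsilon^2n/2}\le e^{-L}$. All the exceptional events together have probability at most $(2k+5n+3)e^{-L}\le\delta$.

Outside these events, argue by induction on $t$. If the procedure and the replication run agree before round $t$, they pose the same $(f_t,s_t)$. If the round passes the screen, it is regular. Then $S_t\succ0$, because $\tilde a$ is completed, and

$$\psi_t=\hat Pf_t+s_t\tilde a_t=\hat Pf_t+s_t(mP_0q_t+Z_t)=P_0f_t+s_tZ_t.$$

This proves (i). All rounds $t\le t_1$ pass the screen, which proves (ii). ∎

### S.4 Proof of Theorem 2

Apply Theorem 1 with $3k$ rounds and $\delta=n^{-10}$, so that $L=O(\log n)$. Let $\varepsilon\to0$ slowly enough that $kL^4/(n\varepsilon^3)\to0$.

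Before the main round for $f_t$, request the means of $f_t$ and $f_t^2$ with standard error $s'=\{2k/(\varepsilon n)\}^{1/2}$. Call the answers $\psi_t'$ and $\psi_t''$. In the main round use

$$\hat\sigma_t^2=\max\{\sigma_0^2,\ \psi_t''-(\psi_t')^2\},\qquad s_t^2=\frac{\kappa\hat\sigma_t^2}{(1-12\varepsilon)n}.$$

In the replication run, all $2k$ auxiliary errors are at most $s'\sqrt{2L}=o(\varepsilon)$, except with probability $\delta$. In that case $\hat\sigma_t^2/\sigma_t^2=1+o(\varepsilon)$ uniformly in $t$, so the main rounds have load at most $1-11\varepsilon$ for large $n$. Bounding the norm by the trace, the auxiliary rounds have load at most $2k/(ns'^2)=\varepsilon$.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. The total load is therefore at most $1-10\varepsilon$. The leverage is at most $4k/(n\sigma_0^2)+4\varepsilon/n=o(\ell_*)$. Theorem 1 now gives the result. ∎

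### S.5 Proof of Theorem 3

*(a)* Let $u$ be a leading unit eigenvector of $\mathrm{Cov}_{P_0}(g_{1:k})$, and put $h=u^\top(g_{1:k}-P_0g_{1:k})$. Then $P_0h=0$, $\sup|h|\le\sqrt{\ell_k}\to0$ and $nP_0h^2=\Lambda_k$. Set $dP_1=(1+h)\,dP_0$.

By Taylor expansion and Lindeberg's theorem, the log likelihood ratio $\sum_i\log\{1+h(O_i)\}$ converges under $P_0$ to $N(-\Lambda/2,\Lambda)$. The total variation distance between $P_0^n$ and $P_1^n$ therefore tends to $2\Phi(\sqrt\Lambda/2)-1$.

Suppose an estimator replicates at both distributions, and consider the statistic $\sum_tu_t(\psi_t-P_0f_t)/s_t$. Under $P_0$ it converges to $N(0,1)$. Under $P_1$ it converges to $N(\Lambda,1)$, because $\sum_tu_t(P_1-P_0)f_t/s_t=nP_0h^2$. These limits are at distance $2\Phi(\Lambda/2)-1$, which is larger since $\Lambda>1$. A statistic cannot increase total variation distance, so this is a contradiction.

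*(b)* For large $n$ we have $k\le n^3$. Draw $p$ uniformly from $[-1,1]^k$. Given $p$, draw $J=n^7$ independent vectors $z_j\in\{-1,1\}^k$ with independent coordinates and mean $p$. Let $P_0$ be uniform on this list, and let $\bar z$ be its mean.

We have $E|\bar z-p|^2\le k/J$. The matrix $J^{-1}\sum_j(z_j-p)(z_j-p)^\top$ dominates the covariance matrix of $P_0$, and its expected squared Frobenius distance from $\mathrm{diag}(1-p_t^2)$ is at most $16k^2/J$. So, with probability tending to one, $|\bar z-p|\le1/n$ and $\Lambda_k\le2/(ns^2)\le1/4$. Define

$$B=\Big\{x:\ |x-p|\le2s\sqrt k,\ \ \max_j\langle x-p,z_j-p\rangle\le10s\sqrt{k\log n}\Big\}.$$

For standard normal $Z\in\mathbb R^k$, each $\langle Z,z_j-p\rangle$ exceeds $8\sqrt{k\log n}$ with probability at most $n^{-8}$. Hence, when $|\bar z-p|\le1/n$, the distribution $N(\bar z,s^2I)$ gives $B$ probability $1-o(1)$.

We show that any estimator $\psi$ has $\Pr(\psi\in B)\to0$. The $n$ sampled list positions are distinct with probability tending to one, and we condition on this. The $O_i$ are then independent given $p$, with independent coordinates and mean $p$. Given the sample and $\psi$, the coordinates of $p$ are independent rescaled beta variables, with mean vector $\hat p=\sum_iO_i/(n+2)$ and variances at most $1/n$. Write

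$$\sum_i\langle\psi-p,O_i-p\rangle=2\langle\psi-p,\hat p\rangle+n|\hat p-p|^2+n\langle\psi-\hat p,\hat p-p\rangle. \tag{10}$$

The second term on the right is a sum of $k$ independent variables with mean $2n/\{3(n+2)\}$ and bounded variance. It therefore equals $\{2/3+o_P(1)\}k$.

On $\{\psi\in B\}$, the first term is at least $-4sk\ge-k/10$. On the same event, apart from a set of vanishing probability, $|\psi-\hat p|\le3s\sqrt k$. Given a sample and an estimate satisfying this last inequality, the third term has mean zero and variance at most $9ns^2k=o(k^2)$.

Thus, apart from a set of vanishing probability, $\psi\in B$ implies that (10) is at least $k/2$. But each $O_i$ is on the list, so $\psi\in B$ also implies that (10) is at most $10ns\sqrt{k\log n}\le k/10$. Hence $\Pr(\psi\in B)\to0$.

By averaging, there are realizations of $(p,z_1,\dots,z_J)$ with $\Lambda_k\le1/4$ for which $B$ has probability $o(1)$ under the law of $\psi$ and probability $1-o(1)$ under $N(\bar z,s^2I)$. ∎
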